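# Sensitivity of semidefinite programs with degree of singularity two: universality on polyhedral cones of perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a semidefinite program (SDP) and its dual are feasible, and that a $k\times k$ principal block of the constraint is relaxed by a positive semidefinite matrix. The gain in optimal value is a nonnegative concave semialgebraic function of the relaxation that vanishes at zero. We prove a converse. For every such function there is one SDP, of larger order and with degree of singularity at most two, whose gain agrees with the function on *every* polyhedral cone of relaxations, up to factors that depend on the cone. For $k=7$ the factors cannot always be made uniform. We also characterize how the Hölder exponent can depend on the direction of relaxation; degree of singularity at most one excludes exactly the exponents in $(0,1/2)$. Finally, for SDPs of order $n$ with zero duality gap and degree of singularity $d$, where $2\le d\le n-2$, the worst exponent for the increase in value is $1/2^{n-2}$. These results show that the two main theorems of Cheung and Wolkowicz on sensitivity without strong duality fail as stated.

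## 1 Introduction

We ask how much the degree of singularity $d$ of an SDP reveals about the sensitivity of its optimal value. Cheung and Wolkowicz [5] state that a nonzero duality gap forces a jump along every feasible perturbation direction. They also state that a zero gap limits the increase under a perturbation of norm $\epsilon$ to $O(\epsilon^{1/2^d})$. We give counterexamples to both statements, and we determine what does occur when the constraint is relaxed.

- *Case 1: $d\le2$.* On polyhedral cones of relaxations, every order of growth compatible with concavity and semialgebraicity occurs. Higher degrees produce nothing new.
- *Case 2: $d\le1$.* Along rays there is exactly one further restriction: the value either jumps or increases by $O(\sqrt\epsilon)$.

The degree of singularity of a linear matrix inequality (LMI) comes from Sturm's error bound [18]. Tsuchiya, Lourenço, Muramatsu and Okuno [19] found a difference between degrees one and two for the limits obtained by perturbing the primal and dual with multiples of the identity.

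Our question is also related to semidefinite representability. Scheiderer showed that convex semialgebraic sets are projections of spectrahedra in the plane [15], but not in general [16]; see also [4, 7]. Netzer [9] represented certain sets obtained by deleting faces from a spectrahedron. The closest positive result is due to Allamigeon, Gaubert and Skomra [1]. They proved that, over Puiseux series, convex semialgebraic sets and projected spectrahedra have the same coordinatewise valuations.

### 1.1 Preliminaries

Write $Z(y):=C-\mathcal A^*y\in\mathbb S^n$. We work with the pair

$$v_{\rm P}:=\sup_y\{b^Ty: Z(y)\succeq0\},\tag{P}$$

$$v_{\rm D}:=\inf_X\{\langle C,X\rangle:\mathcal A(X)=b,\ X\succeq0\},\tag{D}$$

and the value function $\operatorname{val}(S):=\sup_y\{b^Ty:Z(y)\succeq S\}$. We call $n$ the *order* of (P).

**Assumption 1.1** *Both (P) and (D) are feasible.*

Fix $k\le n$. The *gain function* of (P) is

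$$g(H):=\operatorname{val}\big(-(H\oplus0)\big)-\operatorname{val}(0),\qquad H\in\mathbb S^k_+ .$$

Under Assumption 1.1 it is finite, nonnegative, concave and semialgebraic.

We call $f:\mathbb S^k_+\to\mathbb R_+$ *admissible* if it is semialgebraic, $f(0)=0$, and

$$f(H)\le\lambda f(H')\quad\text{whenever }H\preceq\lambda H'\text{ and }\lambda\ge1.\tag{1.1}$$

A nonnegative concave function on a ray is nondecreasing. Hence every concave semialgebraic $f:\mathbb S^k_+\to\mathbb R_+$ with $f(0)=0$ is admissible. We write $f\asymp g$ on a set if $\kappa^{-1}f\le g\le\kappa f$ there for some $\kappa>0$.

**Remark 1.2** *With $k=n$, relaxations account for all feasible perturbation directions. If $H:=Z(y_1)-S\succeq0$, then the substitution $y=(1-\epsilon)y'+\epsilon y_1$ gives*

$$\operatorname{val}(\epsilon S)=(1-\epsilon)\operatorname{val}\Big(-\frac{\epsilon}{1-\epsilon}H\Big)+\epsilon\, b^Ty_1,\qquad0<\epsilon<1 .$$

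### 1.2 Main Contributions

Theorem 4.1 constructs, for each admissible $f$, a single SDP with $d\le2$ such that $g\asymp f$ on every polyhedral cone in $\mathbb S^k_+$. This prescribes the order of growth along all rays, and also when finitely many relaxations are combined at different rates.

If the degree is ignored and only diagonal $H$ are allowed, this is essentially the result of [1]. The new difficulty is that the order of growth may change with the eigenvectors of $H$, and one finite SDP must be correct for all eigenbases at once. Theorem 4.2 shows that the restriction to polyhedral cones cannot be dropped. It gives a concave semialgebraic function that no SDP approximates within any constant factor, which goes beyond the failure of exact representability in [16].

Theorem 4.3 gives the sharp replacement for the exponent in [5], for every $n$ and $d$. Theorem 4.4 characterizes the exponents as a function of the direction. We give no useful bound on the order of the SDPs in Theorems 4.1 and 4.4.

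### 1.3 Outline

Section 2 contains background and the two counterexamples. Section 3 builds a semidefinite model of an admissible function. Section 4 proves the main theorems. One lemma is proved in Appendix A.

## 2 Facial Reduction and Shadows

### 2.1 Degree of singularity

Let $\mathcal L:=\operatorname{span}(\{C\}\cup\mathcal R(\mathcal A^*))$, and suppose that (P) is feasible. A *chain* is a sequence $D^{(1)},\dots,D^{(r)}\in\mathcal L^\perp$ with

$$D^{(j)}\in\mathcal K_{j-1}^*,\qquad\text{where }\mathcal K_0:=\mathbb S^n_+,\quad\mathcal K_j:=\mathcal K_{j-1}\cap\{D^{(j)}\}^\perp .$$

It is *complete* if $\mathcal K_r$ is the minimal face of (P), that is, if $\operatorname{ri}\mathcal K_r$ contains a feasible slack. The *degree of singularity* $d$ is the least length of a complete chain.

Choosing each $D^{(j)}$ in $\operatorname{ri}(\mathcal L^\perp\cap\mathcal K_{j-1}^*)$ gives, by induction, the smallest possible face at every step. So this definition agrees with that of [5]. As there, we set $d=0$ when the minimal face is $\{0\}$; in that case $\mathcal L^\perp$ contains a positive definite matrix. Thus $d\le n-1$, and

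$$d\le1\iff Z+D\succ0\ \text{ for some feasible slack }Z\text{ and some }D\in\mathcal L^\perp\cap\mathbb S^n_+.\tag{2.1}$$

**Proposition 2.1** *Let (P) be feasible with finite value.*

1. *([6]; [5, (2.2) and Lemma 4.3]) $v_{\rm D}=\lim_{\epsilon\downarrow0}\operatorname{val}(-\epsilon I)$.*
2. *([5, Proposition 4.8]) If (D) is strictly feasible, then $\operatorname{val}(S)-\operatorname{val}(0)\le\kappa\|S\|^{1/2^d}$ for some $\kappa$ and all small $S$.*

Our counterexamples do not affect these statements. In the second, dual strict feasibility bounds the perturbed slacks of value at least $v_{\rm P}$, and Sturm's error bound [18, Theorem 3.3] then applies directly.

The next lemma lets us read the duality gap from the gain function.

**Lemma 2.2** *Suppose that (P) is feasible and that $\operatorname{val}(-(H\oplus0))$ is finite for all $H\in\mathbb S^k_+$. Then some SDP with the same gain function, and no larger degree of singularity, satisfies Assumption 1.1 and has duality gap $\lim_{\epsilon\downarrow0}g(\epsilon I_k)$.*

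**Proof.** Put $\hat I:=I_k\oplus0$ and fix a feasible $y_0$. Let $Q\,\mathbb S^r_+Q^T$, with $Q^TQ=I$, be the minimal face of the LMI $Z(y)+\hat I\succeq0$. It contains $Z(y_0)+\hat I$, so we may take $Q=I_k\oplus Q'$. If $Z(y)+(H\oplus0)\succeq0$, then for small $\theta>0$,

$$Z(\theta y+(1-\theta)y_0)+\hat I\succeq\theta\big(Z(y)+(H\oplus0)\big).$$

Hence the slacks of all the relaxed problems lie in this face.

Restrict $y$ to the affine set on which $Z(y)\in Q\,\mathbb S^rQ^T$, and replace $Z(y)$ by $Q^TZ(y)Q$. The gain function is unchanged. The map $D\mapsto Q^TDQ$ sends complete chains to complete chains, so the degree does not increase.

The new problem has a point $y_1$ with $Z(y_1)+\hat I\succeq\delta I$ for some $\delta>0$. Replacing $y$ by $(y+\epsilon y_1)/(1+\epsilon)$ shows that

$$\frac{\operatorname{val}(-\epsilon\delta I)+\epsilon\, b^Ty_1}{1+\epsilon}\le\operatorname{val}(-\epsilon\hat I)\le\operatorname{val}(-\epsilon I).$$

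By Proposition 2.1, $v_{\rm D}=\lim_{\epsilon\downarrow0}\operatorname{val}(-\epsilon\hat I)<\infty$. $\square$

### 2.2 Shadows and sums of squares

A *shadow* is an affine image of the solution set of an LMI. For a nonempty shadow, restricting to the minimal face makes the LMI strictly feasible. Finite intersections, affine images and affine preimages of shadows are shadows. So are the epigraph of $|u|^\rho$ for rational $\rho\ge1$, and the set

$$\{(h,t):h\ge0,\ 0\le t\le h^w\},\qquad w\in\mathbb Q^k_+,\quad|w|:=\textstyle\sum_iw_i\le1,$$

where $h^w:=\prod_ih_i^{w_i}$ and $0^0=1$; see [2].

Let $E$ be a finite-dimensional space of real functions on a set. We write $\Sigma^r(E)$ for the cone of finite sums of matrix functions $\phi\phi^T$ with $\phi\in E^r$, and $\Sigma(E):=\Sigma^1(E)$. Gram matrices show that these cones are shadows. They also show that if $\omega$ is the sum of the squares of a basis of $E$, and $\sigma\in\Sigma(E)$, then $\omega-c\sigma\in\Sigma(E)$ for small $c>0$.

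We use the following standard facts from [3]. First-order definitions from semialgebraic data are semialgebraic. Semialgebraic surjections have semialgebraic sections. A semialgebraic function on an open set is analytic on a dense open subset.

### 2.3 Examples

Both examples use a zero diagonal entry paired with a free one, as in Ramana's duality gap example [13].

**Example 2.3 (A jump can be any fraction of the gap.)** With $y\in\mathbb R^2$, $z\in\mathbb R$ and $k=2$, consider

$$\sup\left\{y_1:\begin{bmatrix}0_{2\times2}&y\\y^T&z\end{bmatrix}\oplus\begin{bmatrix}I_2&y\\y^T&1\end{bmatrix}\succeq0\right\}.$$

Here $v_{\rm P}=0$, and $v_{\rm D}=1$ by Proposition 2.1. After relaxation by $H$, the feasible $y$ are those in $\mathcal R(H)$ with $\|y\|\le1$. So $g(\epsilon uu^T)=|u_1|$ for every unit vector $u$ and every $\epsilon>0$. For $|u_1|<1/2$ this contradicts [5, Theorem 4.6], which asserts a jump of at least half the gap. The reformulation (4.3) in that proof omits the equations that keep the slack in the span of the face.

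**Example 2.4 (Zero gap, small degree and small exponent.)** Let $2\le d\le p$ and $n=p+2$. Index rows and columns by $0,\dots,p+1$. Maximize $y_p$ subject to $Z\succeq0$, where the nonzero entries on and above the diagonal are

$$Z_{00}=1,\qquad Z_{0j}=y_j\ \ (1\le j\le p),\qquad Z_{jj}=y_{j-1}\ \ (2\le j\le p),$$

$$Z_{1,p+1}=\sum_{i=d}^{p-1}y_i,\qquad Z_{p+1,p+1}=z .$$

For $d=2$ and $p=3$ this is

$$Z=\begin{bmatrix}1&y_1&y_2&y_3&0\\y_1&0&0&0&y_2\\y_2&0&y_1&0&0\\y_3&0&0&y_2&0\\0&y_2&0&0&z\end{bmatrix}.$$

*The degree is $d$.* The functionals

$$Z_{11},\qquad\ell_i:=Z_{i+1,i+1}-Z_{0i}\ \ (1\le i<p),\qquad\ell:=\sum_{i=d}^{p-1}Z_{i+1,i+1}-Z_{1,p+1}$$

vanish on $\mathcal L$. The chain $Z_{11},\ \ell_1+\ell,\ \ell_2,\dots,\ell_{d-1}$ has length $d$ and removes rows $1,\dots,p$. The point $y=0$, $z=1$ shows that it is complete.

Conversely, every $D\in\mathcal L^\perp$ has $D_{00}=0$ and $D_{i+1,i+1}=-2D_{0i}$ for $1\le i<d$. Suppose that, in some chain, $\mathcal K_{j-1}$ contains $e_ie_i^T$ for $i\in\{0,j,\dots,d\}$. Then $D^{(j)}$ is positive semidefinite on the span of these $e_i$, so $D^{(j)}_{0i}=0$ for $j\le i\le d$. Hence $\mathcal K_j$ contains $e_ie_i^T$ for $i\in\{0,j+1,\dots,d\}$. By induction, no chain shorter than $d$ removes row $d$.

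*The gap is zero.* Clearly $v_{\rm P}=0$. If $Z+\epsilon I\succeq0$, then $y_1^2\le(1+\epsilon)\epsilon$ and $y_j^2\le(1+\epsilon)(y_{j-1}+\epsilon)$ for $j\ge2$. Proposition 2.1 gives $v_{\rm D}=0$.

*The growth is at least of order $\epsilon^{1/2^p}$.* Relax $Z_{11}$ to $\epsilon$, and put $y_j=c\,\epsilon^{1/2^j}$ with $c=1/(p+1)$. The block on rows $0,\dots,p$ is positive definite, since its Schur complement is $1-c^2-(p-1)c>0$. For large $z$ the point is feasible, so

$$\operatorname{val}(-\epsilon e_1e_1^T)\ge c\,\epsilon^{1/2^{n-2}}.\tag{2.2}$$

In particular $v_{\rm D}$ is unattained, since a dual solution would give a linear upper bound. For $d<p$, (2.2) contradicts [5, Theorem 4.10]. The step that fails there is Lemma 4.9: restricting the dual to its minimal face can raise the degree of the primal.

## 3 Semidefinite models of admissible functions

Fix an admissible $f$. For $V$ in the orthogonal group $O(k)$, put

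$$f_V(h):=f(V\operatorname{Diag}(h)V^T),\qquad h\in\mathbb R^k_+ .$$

### 3.1 Two technical lemmas

The first lemma says that the functions $f_V$ have only finitely many orders of growth. For a single $V$ it is a real version of the argument in [1]. The proof is in Appendix A.

**Lemma 3.1** *There is a finite set $\Phi$ of functions on $\mathbb R^k_+$ such that every $V\in O(k)$ has $f_V\asymp\varphi$ on $\mathbb R^k_+$ for some $\varphi\in\Phi$. Each $\varphi$ is a finite, possibly empty, sum of functions*

$$\mathbf 1[h_i>0\text{ for all }i\in J]\ \min_{w\in\Lambda}h^w,\tag{3.1}$$

*where $J\ne\emptyset$ and $\Lambda$ is a finite nonempty set of vectors $w\in\mathbb Q^J_+$ with $|w|\le1$.*

Each such $\varphi$ is nondecreasing, and $\{(h,s):h\ge0,\ 0\le s\le\varphi(h)\}$ is a shadow. Indeed, the indicator in (3.1) is imposed by requiring $\left[\begin{smallmatrix}h_i&s\\s&z\end{smallmatrix}\right]\succeq0$ for all $i\in J$ and some $z$.

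**Lemma 3.2** *Let $T'$ and $T$ be semialgebraic sets, and let $q$ be a sum of squares of polynomials with no zero on $T'\times T$. There is a finite-dimensional space $E$ of functions on $T$ such that, for every $u\in T'$, some $\sigma\in\Sigma(E)$ satisfies $\sigma\,q(u,\cdot)-1\in\Sigma(E)$.*

**Proof.** Write $T'$ and $T$ as projections of real algebraic sets $\tilde T'$ and $\tilde T$. To do so, replace each inequality $p>0$ by $pz^2=1$ with a new variable $z$. The real Nullstellensatz [3, §4.1] states that an ideal with no real zero contains $1+s$ for some sum of squares $s$. Hence $rq=1+s$ on $\tilde T'\times\tilde T$ for some polynomial $r$. Squaring gives

$$(r^2q)\,q-1=2s+s^2 .$$

Both $r^2q$ and $2s+s^2$ are sums of squares. Fix a section $T\to\tilde T$, and let $E$ consist of its compositions with the polynomials of degree at most a large enough fixed bound. Given $u$, substitute any point of $\tilde T'$ above $u$. $\square$

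### 3.2 One model for all eigenbases

The model below tests $H$ against every orthonormal basis, using sum-of-squares constraints of the kind used for robust LMIs [17]. The eigenbasis of $H$ supplies the upper bound. For the lower bound, we combine finitely many solutions, one for each pattern of orthogonality between the two bases.

**Proposition 3.3** *There is a shadow $G\subseteq\mathbb S^k_+\times\mathbb R$ containing $\mathbb S^k_+\times\{0\}$ such that $\hat g(H):=\sup\{t:(H,t)\in G\}$ is admissible, and $\hat g\asymp f$ on every polyhedral cone in $\mathbb S^k_+$.*

**Proof.** The sets $T_\varphi:=\{V\in O(k):f_V\asymp\varphi\}$, $\varphi\in\Phi$, are semialgebraic and cover $O(k)$. Discard the empty ones. For each $\varphi$ we construct a shadow $G_\varphi$ with the two properties below. In them $H=U\operatorname{Diag}(\eta)U^T$, and the positive constants do not depend on $\eta\in\mathbb R^k_+$.

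(a) If $U\in T_\varphi$ and $(H,t)\in G_\varphi$, then $t\le\kappa_Uf(H)$.

(b) If $U\in O(k)$ and $t\le c_Uf(H)$, then $(H,t)\in G_\varphi$.

*Step 1: construction.* Put $T:=T_\varphi$. Write $\{(h,s):h\ge0,\ 0\le s\le\varphi(h)\}$ as the projection of

$$\{\xi=(h,s,y):L_0+L(\xi)\succeq0\},\tag{3.2}$$

where $L$ is linear with values in $\mathbb S^r$. The projection contains the origin, so after translating $y$ we have $L_0\succeq0$.

For $U,V\in O(k)$ with columns $u_i,v_j$, and $N\subseteq\{1,\dots,k\}^2$, define

$$p_{ij}:=(u_i^Tv_j)^2,\qquad p_N:=\prod_{(i,j)\in N}p_{ij},\qquad N(U,V):=\{(i,j):p_{ij}\ne0\}.$$

Let $\mathcal N(U):=\{N(U,V):V\in T\}$ and

$$q_U(V):=\sum_{N\in\mathcal N(U)}p_N(U,V).$$

Then $q_U>0$ on $T$, because the term with $N=N(U,V)$ is positive.

The map $U\mapsto\mathcal N(U)$ takes finitely many values, each on a semialgebraic set. Apply Lemma 3.2 to each of these sets and add the resulting spaces. We obtain one finite-dimensional space $E_0$ of functions on $T$, which we may assume contains $1$, such that for every $U$

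$$\sigma_Uq_U-1\in\Sigma(E_0)\quad\text{for some }\sigma_U\in\Sigma(E_0).\tag{3.3}$$

Let $\omega>0$ be the sum of the squares of a basis of $E_0$. Let $E$ be spanned by the products of elements of $E_0$ with polynomials in $V$ of degree at most $k^2$.

Define $G_\varphi$ as the set of $(H,t)\in\mathbb S^k_+\times\mathbb R$ for which there is a *function* $\xi=(h,s,y)$ on $T$, with coordinates in $\operatorname{span}\Sigma(E)$, such that

$$\omega L_0+L(\xi)\in\Sigma^r(E),\qquad\omega\,v_j^THv_j-h_j\in\Sigma(E)\ \ (1\le j\le k),\qquad s-t\in\Sigma(E).\tag{3.4}$$

The three expressions are affine in $(H,t,\xi)$, and $\xi$ ranges over a finite-dimensional space. Hence $G_\varphi$ is a shadow.

*Step 2: proof of (a).* Evaluate (3.4) at $V=U$. The point $\xi(U)/\omega(U)$ lies in (3.2), and $h(U)/\omega(U)\le\eta$. Therefore

$$t\le s(U)\le\omega(U)\varphi(\eta)\le\kappa_Uf(H).$$

*Step 3: proof of (b).* Fix $U$. For each $N\in\mathcal N(U)$, choose $V_N\in T$ with $N(U,V_N)=N$, and define $h^N\in\mathbb R^k_+$ by

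$$h^N_j:=\sum_{i:(i,j)\in N}\eta_i .$$

We have $v_j^THv_j=\sum_i\eta_ip_{ij}$ and $p_{ij}\le1$, so the diagonal of $V_N^THV_N$ is at most $h^N$. A positive semidefinite matrix of order $k$ is bounded above by $k$ times its diagonal part. Thus $H\preceq k\,V_N\operatorname{Diag}(h^N)V_N^T$, and (1.1) gives

$$f(H)\le kf_{V_N}(h^N)\le\kappa\,\varphi(h^N).$$

Here $\kappa$ depends only on $U$, as there are finitely many $V_N$. So (3.2) contains points $\xi_N=(h^N,f(H)/\kappa,y^N)$.

On $O(k)$ we have $1-p_{ij}=\sum_{i'\ne i}p_{i'j}$. Together with the identity

$$1-a_1\cdots a_\ell=\sum_{i=1}^{\ell}a_1\cdots a_{i-1}(1-a_i),$$

this shows that $1-p_N$, and $p_{ij}-p_N$ for $(i,j)\in N$, are sums of squares of polynomials in $V$ of degree at most $k^2$. The same is then true of

$$\rho_{N,j}:=v_j^THv_j-p_Nh_j^N=\sum_{i:(i,j)\in N}\eta_i(p_{ij}-p_N)+\sum_{i:(i,j)\notin N}\eta_ip_{ij}.$$

Choose $c>0$ with $\omega':=\omega-c\,|\mathcal N(U)|\,\sigma_U\in\Sigma(E_0)$. With sums running over $N\in\mathcal N(U)$, set

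$$\xi:=c\,\sigma_U\sum_Np_N\,\xi_N,\qquad c_U:=c/\kappa .$$

Then

$$\begin{aligned}
\omega L_0+L(\xi)&=\Big(\omega'+c\sigma_U\sum_N(1-p_N)\Big)L_0+c\sigma_U\sum_Np_N\big(L_0+L(\xi_N)\big),\\
\omega\,v_j^THv_j-h_j&=\omega'\,v_j^THv_j+c\sigma_U\sum_N\rho_{N,j},\\
s-t&=c_Uf(H)\,(\sigma_Uq_U-1)+\big(c_Uf(H)-t\big).
\end{aligned}$$

These identities and (3.3) verify (3.4), which proves (b).

*Step 4: polyhedral cones.* Let $G:=\bigcap_\varphi G_\varphi$. By (a) and (b), $G$ contains $\mathbb S^k_+\times\{0\}$, and $\hat g\asymp f$ on the matrices that are diagonal in any one orthonormal basis. So $\hat g$ is finite and nonnegative, and $\hat g(0)=0$. It is concave and semialgebraic, and hence admissible.

Now let $H=\sum_{i=1}^\ell\epsilon_iH_i$ with fixed $H_i\succeq0$. There are finitely many orderings of the coefficients, so we may assume $\epsilon_1\ge\dots\ge\epsilon_\ell\ge\epsilon_{\ell+1}:=0$. Let $P_i$ be the orthogonal projector onto $\mathcal R(H_1+\dots+H_i)$. Choose $\lambda\ge1$ with $\lambda^{-1}P_i\preceq H_1+\dots+H_i\preceq\lambda P_i$ for all $i$. Then

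$$\lambda^{-1}\tilde H\preceq H\preceq\lambda\tilde H,\qquad\text{where }\tilde H:=\sum_i(\epsilon_i-\epsilon_{i+1})P_i .$$

The $P_i$ have nested ranges, so they are diagonal in a common orthonormal basis. By (1.1), $f(H)\asymp f(\tilde H)\asymp\hat g(\tilde H)\asymp\hat g(H)$. $\square$

## 4 Main results

### 4.1 Orders of growth on polyhedral cones

**Theorem 4.1** *Let $f:\mathbb S^k_+\to\mathbb R_+$ be admissible. There is an SDP satisfying Assumption 1.1, with degree of singularity at most two, whose gain function satisfies $g\asymp f$ on every polyhedral cone in $\mathbb S^k_+$. Its duality gap is zero if, and only if, $f$ is continuous at $0$.*

**Proof.** Write the shadow $G$ of Proposition 3.3 as the projection of $\{x=(K,t,y):L_0+L(x)\succeq0\}$, with $L$ linear and $L_0\succeq0$. Regard $x$ as a column vector, and consider

$$\sup_{x,z}\left\{t:\ (-K)\oplus K\oplus\begin{bmatrix}\operatorname{tr}K&x^T\\x&zI\end{bmatrix}\oplus\big(L_0+L(x)\big)\succeq0\right\}.\tag{4.1}$$

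After relaxation by $H$, the first two blocks say that $0\preceq K\preceq H$. The third block forces $x=0$ if $K=0$, and otherwise holds for large $z$. So the gain function of (4.1) is $\sup\{\hat g(K):0\preceq K\preceq H\}=\hat g(H)$.

Let $R$ be the orthogonal projector onto $\ker L_0$. Then $\langle R,L_0+L(x)\rangle=a^Tx$ for some vector $a$. The matrices

$$D^{(1)}:=2I\oplus I\oplus\begin{bmatrix}1&0\\0&0\end{bmatrix}\oplus0,\qquad D^{(2)}:=0\oplus0\oplus\begin{bmatrix}0&-a^T/2\\-a/2&0\end{bmatrix}\oplus R$$

lie in $\mathcal L^\perp$. The first row of the third block vanishes on $\mathcal K_1$, so $D^{(2)}\in\mathcal K_1^*$. The slack at $x=0$, $z=1$ lies in $\operatorname{ri}\mathcal K_2$. Hence $d\le2$.

Now apply Lemma 2.2. The resulting gap vanishes exactly when $f(\epsilon I_k)\to0$, which by monotonicity is continuity at $0$. $\square$

### 4.2 The constants cannot be uniform

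We use the method of Scheiderer [16], in the elementary form given by Fawzi [7], which rests on the factorization theorem of [8]. The additional point is to apply it to a sum of squares that is bounded away from zero, but from which no positive constant can be subtracted.

**Theorem 4.2** *There is a concave, positively homogeneous, semialgebraic $f:\mathbb S^7_+\to\mathbb R_+$ with the following property. If an SDP satisfies Assumption 1.1 and its gain function $g$ is positive wherever $f$ is, then no bound $g\le\kappa f$ holds in a neighbourhood of $0$ in $\mathbb S^7_+$.*

**Proof.** For $x\in\mathbb R^2$ let

$$\mu(x):=(1,\ x_1,\ x_1^2,\ x_2,\ x_2^2,\ x_2^3,\ x_1x_2)^T,\qquad H_x:=\mu(x)\mu(x)^T .$$

Define

$$\mathcal Y:=\{Y\in\mathbb S^7_+:\langle Y,H_x\rangle\ge1\ \text{for all }x\},\qquad f(H):=\inf_{Y\in\mathcal Y}\langle Y,H\rangle .$$

Since $e_1e_1^T\in\mathcal Y$, the function $f$ is finite and $f(H_x)=1$. It is concave, positively homogeneous and semialgebraic.

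*A polynomial.* The dehomogenized Motzkin form $p_0:=x_1^4+x_1^2+x_2^6-3x_1^2x_2^2$ is nonnegative and is not a sum of squares [14]. As is known [12], adding a large constant makes it one:

$$p_0+\lambda=(x_1^2-\tfrac32x_2^2)^2+x_1^2+(x_2^6-\tfrac94x_2^4+\lambda),$$

where the last term is a nonnegative univariate polynomial for large $\lambda$. Sums of squares of bounded degree form a closed cone, so there is a least $\lambda_0>0$ for which $p_0+\lambda_0$ is a sum of squares.

Put $s:=1+p_0/\lambda_0\ge1$. Then $s$ is a sum of squares, but $s-c'$ is not for any $c'>0$. The polynomials being squared have their exponents in half the Newton polygon of $s$ [14], so they lie in the span of the entries of $\mu$. That span is invariant under translations and dilations. Hence, for all $x_0$ and $\epsilon>0$,

$$s\big((x-x_0)/\epsilon\big)=\langle Y,H_x\rangle\quad\text{for some }Y\in\mathcal Y.\tag{4.2}$$

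*A factorization.* Suppose that $g(H)\le\kappa f(H)$ whenever $\operatorname{tr}H\le\delta$. Choose $\eta>0$ with $\operatorname{tr}(\eta H_x)\le\delta$ on the unit disc. The function $x\mapsto g(\eta H_x)$ is positive and semialgebraic, so it exceeds some $c>0$ on a smaller open disc $\Omega$. The shadow

$$B:=\{H\succeq0:\operatorname{tr}(\eta H)\le\delta,\ \text{ and }Z(y)+\eta(H\oplus0)\succeq0,\ b^Ty\ge v_{\rm P}+c\ \text{ for some }y\}$$

therefore contains $H_x$ for $x\in\Omega$. For $H\in B$ and $Y\in\mathcal Y$ we have $\langle Y,H\rangle\ge f(H)\ge c':=c/(\kappa\eta)$.

Write $B$ as the image of the solution set of a strictly feasible LMI $F(\xi)\succeq0$. Choose a semialgebraic preimage $\xi(x)$ of $H_x$. By strong duality, every affine function that is nonnegative on this solution set has the form $\langle X,F(\xi)\rangle+\lambda$ with $X\succeq0$ and $\lambda\ge0$. Let $E$ be spanned by $1$ and the entries of $F(\xi(x))^{1/2}$. Since $\langle X,F\rangle=\|X^{1/2}F^{1/2}\|^2$,

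$$\langle Y,H_x\rangle-c'\in\Sigma(E)\quad\text{for all }Y\in\mathcal Y.\tag{4.3}$$

*A limit.* Shrink $\Omega$ to a disc, with centre $x_0$, on which the elements of $E$ are analytic, and restrict $E$ to it. Choose a basis $\phi_i$ of $E$ adapted to the filtration by order of vanishing at $x_0$. Its lowest-order Taylor forms $\pi_i$, of degrees $n_i$, are linearly independent. The vector

$$\phi^\epsilon(\zeta):=\big(\epsilon^{-n_i}\phi_i(x_0+\epsilon\zeta)\big)_i$$

converges to $\pi(\zeta)$ uniformly on the unit disc as $\epsilon\downarrow0$. By (4.2) and (4.3), on that disc

$$s-c'=(\phi^\epsilon)^TX_\epsilon\,\phi^\epsilon\quad\text{for some }X_\epsilon\succeq0 .$$

Integrate over the disc. Since $\int\phi^\epsilon(\phi^\epsilon)^T\to\int\pi\pi^T\succ0$, the $X_\epsilon$ stay bounded. A limit point $X\succeq0$ gives $s-c'=\pi^TX\pi$. So $s-c'$ is a sum of squares of polynomials, a contradiction. $\square$

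### 4.3 The sharp exponent when the duality gap is zero

The upper bound below follows the dual reduction in [5, §4.4], with a valid estimate in place of Lemma 4.9 there.

**Theorem 4.3** *Let $0\le d\le n-1$, and put*

$$\gamma(n,d):=\begin{cases}1/2^d&\text{if }d\in\{0,1,n-1\},\\1/2^{n-2}&\text{if }2\le d\le n-2.\end{cases}$$

*Suppose that an SDP of order $n$ and degree $d$ satisfies Assumption 1.1 and $v_{\rm P}=v_{\rm D}$. Then $\operatorname{val}(S)-\operatorname{val}(0)\le\kappa\|S\|^{\gamma(n,d)}$ for some $\kappa$ and all small $S$. No larger exponent is valid for all such SDPs.*

**Proof.** If (D) is strictly feasible, use Proposition 2.1. If its minimal face is $\{0\}$, then $b=0$ and the bound is trivial. Otherwise let $P\,\mathbb S^r_+P^T$ be its minimal face, where $P^TP=I$ and $0<r<n$. Consider

$$\sup\{b^Ty:P^TZ(y)P\succeq0\},$$

with value function $\widehat{\operatorname{val}}$ and degree $\hat d$. Its dual is (D) restricted to the minimal face, and is strictly feasible. Hence $\widehat{\operatorname{val}}(0)=v_{\rm D}=v_{\rm P}$. Also $\operatorname{val}(S)\le\widehat{\operatorname{val}}(P^TSP)$. Proposition 2.1 gives the exponent $1/2^{\hat d}$, and $\hat d\le r-1\le n-2$. This settles $d\ge2$.

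If $d=1$, take $Z$ and $D$ as in (2.1). Adding $D$ preserves dual feasibility, so $D=P\hat DP^T$ for some $\hat D\succeq0$. Then $\hat D$ is orthogonal to $P^T\mathcal LP$, and $P^TZP+\hat D=P^T(Z+D)P\succ0$. Thus $\hat d\le1$.

If $d=0$, the minimal face of (P) is not $\{0\}$, since (D) would then be strictly feasible. So (P) is strictly feasible and $\hat d=0$.

Example 2.4 proves sharpness for $2\le d\le n-2$. Its block on rows $0,\dots,p$, taken alone for any $p\ge1$, is the instance of [5, Examples 2.10 and 2.11], up to signs, scaling and reordering. The same calculations give degree $p$, zero gap and growth at least $c\,\epsilon^{1/2^p}$. This covers $d=n-1\ge1$ and, after padding with an identity block, $d=1$. For $d=0$ use $\sup\{y:(-y)\oplus I_{n-1}\succeq0\}$. $\square$

### 4.4 The exponent as a function of the direction

We now allow a duality gap. Let $\gamma$ be a function on the subspaces of $\mathbb R^k$. We call it the *exponent function* of (P) if, for each $H\in\mathbb S^k_+$,

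$$g(\epsilon H)\asymp\epsilon^{\gamma(\mathcal R(H))}\quad\text{on }0<\epsilon<1 .$$

Exponent $0$ means a jump, and exponent $\infty$ means no change. We identify a subspace $W$ with its orthogonal projector $P_W$.

**Theorem 4.4** *Every SDP satisfying Assumption 1.1 has an exponent function $\gamma$, and:*

1. *$\gamma(\{0\})=\infty$, and $\gamma(W)\ge\gamma(W')$ whenever $W\subseteq W'$;*
2. *$\gamma$ takes finitely many values, all in $(\mathbb Q\cap[0,1])\cup\{\infty\}$;*
3. *each value is taken on a semialgebraic set.*

*Conversely, every $\gamma$ with these properties is the exponent function of such an SDP with $d\le2$. It is the exponent function of such an SDP with $d\le1$ if, and only if, it takes no value in $(0,1/2)$.*

**Proof.** *Necessity.* Apply Lemma 3.1 to $g$. Along a ray, and for $0<\epsilon<1$, the function (3.1) is either zero or of order $\epsilon^a$ with $a=\max_{w\in\Lambda}|w|$. So the exponents exist and satisfy item 2. By (1.1) they depend only on $\mathcal R(H)$ and satisfy item 1. Item 3 holds because having a given exponent is a first-order condition.

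Suppose that $d\le1$ and $0<\gamma(W)<\infty$. Rotate $W$ to the leading coordinates, and apply Lemma 2.2 with $\dim W$ in place of $k$. The resulting SDP has zero gap and degree at most one. Theorem 4.3 gives $\gamma(W)\ge1/2$.

*Sufficiency, $d\le2$.* With $\sup\emptyset:=0$, put

$$f(H):=\sup\{t^{\gamma(W)}:0<t\le1,\ tP_W\preceq H,\ \gamma(W)<\infty\}.$$

This function is admissible, and $f(\epsilon H)\asymp\epsilon^{\gamma(\mathcal R(H))}$ by item 1. Apply Theorem 4.1.

*Sufficiency, $d\le1$.* Let $a$ range over the finite values of $\gamma$. The indicator of the condition $\gamma(\mathcal R(H))\le a$ is admissible. Write the shadow $G_a$ that Proposition 3.3 assigns to it as the projection of

$$\{x_a=(K_a,s_a,y_a):L_{a,0}+L_a(x_a)\succeq0\},\qquad L_{a,0}\succeq0 .$$

For $x=(K,(x_a)_a)$, let $M(x)\succeq0$ be the homogeneous block diagonal LMI that expresses, for all $a$,

$$-K\succeq0,\quad K\succeq0,\quad K-K_a\succeq0,\quad(\operatorname{tr}K)L_{a,0}+L_a(x_a)\succeq0,\quad\|x_a\|_\infty\le\operatorname{tr}K .$$

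Let $\psi_a(H)$ be the maximum of $s_a$ when the first block is relaxed by $H$. It is finite, nonnegative and positively homogeneous. All these maxima are attained simultaneously, with $K=H$. Moreover,

$$\psi_a(H)>0\iff\gamma(\mathcal R(H))\le a.\tag{4.4}$$

Indeed, if $s_a>0$, then $(K_a,s_a)/\operatorname{tr}K\in G_a$, so $\gamma(\mathcal R(K_a))\le a$, while $0\preceq K_a\preceq H$. Conversely, if $\gamma(\mathcal R(H))\le a$, then $G_a$ contains a point $(H,s)$ with $s>0$. A small positive multiple of a preimage of this point is feasible with $K=H$.

For each $a$, add variables $t_a,u_a,r_a$, the block $\left[\begin{smallmatrix}s_a&t_a\\t_a&u_a\end{smallmatrix}\right]\succeq0$, and the constraint

$$\begin{cases}r_a\le\min\{t_a,1\}&\text{if }a=0,\\r_a\le t_a,\ \ u_a\le1&\text{if }a=1/2,\\r_a\le t_a-|u_a|^{a/(2a-1)}&\text{if }1/2<a\le1.\end{cases}\tag{4.5}$$

Maximize $\sum_ar_a$. The block allows $t_a\le\sqrt{s_au_a}$. Optimizing over $u_a$, the largest $r_a$ is $0$ if $s_a=0$, and is $c_as_a^a$ if $s_a>0$, for a constant $c_a>0$. The gain function is therefore

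$$g(H)=\sum_{a:\ \psi_a(H)>0}c_a\psi_a(H)^a .$$

By (4.4) and homogeneity, its exponent function is $\gamma$.

It remains to check the degree. Each constraint (4.5) defines a shadow with $(t_a,u_a,r_a)=(0,\frac12,-1)$ in its interior. Represent it by a strictly feasible LMI. Affine maps send relative interiors onto relative interiors, so this point has a preimage at which the LMI is positive definite. Let $Z$ be the feasible slack given by these preimages and $x=0$.

The LMI $M(x)\succeq0$ holds only for $x=0$. Hence $M$ is injective, and some $D_0\succ0$ is orthogonal to its range. By injectivity there is a matrix $D_1$ with $\langle D_1,M(x)\rangle=\sum_as_a$. For large $\lambda$, the matrix

$$D:=(\lambda D_0-D_1)\oplus\bigoplus_a\begin{bmatrix}1&0\\0&0\end{bmatrix}\oplus0$$

lies in $\mathcal L^\perp\cap\mathbb S^n_+$ and satisfies $Z+D\succ0$. So $d\le1$ by (2.1). Lemma 2.2 now provides an SDP that also satisfies Assumption 1.1. $\square$

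## 5 Conclusion

Two steps of facial reduction already allow every admissible order of growth on all polyhedral cones of relaxations at once. One step allows the value to jump on any semialgebraic family of nonzero ranges that is closed under enlargement. So, without a further hypothesis such as dual strict feasibility, the degree alone guarantees a Hölder exponent at zero gap only when it is zero or one.

Two questions remain. For degree one we have classified growth along rays, but not on polyhedral cones of higher dimension. And Theorem 4.2 shows that gain functions obey further restrictions on the whole cone $\mathbb S^7_+$, which we have not characterized.

## Appendix A Proof of Lemma 3.1

Fix $V$ and a nonempty $J\subseteq\{1,\dots,k\}$. Let $f_{V,J}$ be the restriction of $f_V$ to the vectors with support $J$. By (1.1), it is either identically zero or everywhere positive. In the second case put $F(x):=\log f_{V,J}(e^x)$ for $x\in\mathbb R^J$, with the exponential taken coordinatewise. Then

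$$F\text{ is nondecreasing,}\qquad F(x+\lambda\mathbf 1)\le F(x)+\lambda\quad(\lambda\ge0).\tag{A.1}$$

In particular $F$ is Lipschitz.

The set $\{(V,h,t):t=f_{V,J}(h)\}$ is described by the signs of finitely many polynomials. For fixed $V$, take the product of those that remain nonzero as polynomials in $(h,t)$. This product vanishes on the graph of $f_{V,J}$, because the graph has empty interior. So the graph satisfies a nontrivial equation $\sum c_{\alpha,a}h^\alpha t^a=0$ whose degree is bounded independently of $V$.

At each point of the graph, the two terms of largest modulus have bounded ratio. Hence there is a $\kappa>0$, depending on $V$, such that every $x$ satisfies

$$|(\alpha-\alpha')^Tx+(a-a')F(x)|\le\kappa$$

for two distinct exponents $(\alpha,a)$ and $(\alpha',a')$. Let $\Lambda_J$ be the set of all vectors $(\alpha'-\alpha)/(a-a')$, with $a\ne a'$, that the degree bound permits. It is finite and independent of $V$. For every $x$, either

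$$|(\alpha-\alpha')^Tx|\le\kappa\ \text{ for some }\alpha\ne\alpha',\qquad\text{or}\qquad|F(x)-w^Tx|\le\kappa\ \text{ for some }w\in\Lambda_J.\tag{A.2}$$

Consider the nonzero linear forms $(\alpha-\alpha')^Tx$ and $(w-w')^Tx$, where $w,w'\in\Lambda_J$. Their kernels cut $\mathbb R^J$ into finitely many open convex cones. For such a cone $\Gamma$, choose $x_0\in\Gamma$ so that all the forms exceed $2\kappa$ in modulus on $x_0+\Gamma$.

On $x_0+\Gamma$ the first alternative in (A.2) fails, and the second holds for exactly one $w$. By continuity and connectedness, this vector $w=w_\Gamma$ is the same throughout $x_0+\Gamma$. Since $F$ is Lipschitz, $F(x)-w_\Gamma^Tx$ is bounded on the closure $\bar\Gamma$.

It follows that $F_\infty(x):=\lim_{\lambda\to\infty}F(\lambda x)/\lambda$ exists and equals $w_\Gamma^Tx$ on $\bar\Gamma$, and that $F-F_\infty$ is bounded. The function $F_\infty$ inherits (A.1), so $w_\Gamma\ge0$ and $|w_\Gamma|\le1$. A continuous piecewise linear function on $\mathbb R^J$ is a maximum of minima of its linear pieces [10, 11]. Exponentiating shows that $f_{V,J}$ is within constant factors of a maximum of minima of the monomials $h^{w_\Gamma}$.

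Finally, monotonicity gives

$$f_V(h)=\max_{\emptyset\ne J\subseteq\operatorname{supp}h}f_{V,J}(h_J)\qquad(h\ne0).$$

Replacing maxima by sums changes this by a bounded factor. So $f_V$ is within constant factors of a sum of distinct functions (3.1) with $\Lambda\subseteq\Lambda_J$. There are finitely many such sums. $\square$
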